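# Reactive Synthesis for Expected Impacts and Completion Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** BPMN+CPI describes business processes with choices, probabilities, impacts and task durations. Its synthesis problem bounds the expected impacts but leaves the completion time free. We study synthesis when time counts too, for acyclic block-structured processes whose gateways are resolved as soon as they are reached. The difficulty is governed by the nesting depth $d$ of parallel forks. A dynamic program running in time $n^{O(d)}$ finds a strategy whose expected completion time is within a factor $2^{O(d)}$ of the best fully reactive one, although its parallel branches never communicate. A mixture of such strategies also meets any number of impact bounds up to a factor $1+\varepsilon$, with a time factor depending only on $d$ and $\varepsilon$. The exponential dependence on $d$ is necessary unless P = PSPACE: for $d\ge2$, a factor $(4/3-\varepsilon)^{d-1}$ is PSPACE-hard, and so is a factor $n^c$, for some $c>0$, when the depth is unbounded. Already at depth one, it is PSPACE-hard to tell whether a deadline can be met with probability almost $1$ or only almost $0$. All lower bounds hold with unit durations and fair coins.

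## 1 Introduction

Business Process Model and Notation (BPMN) is widely used to describe how work is organized in factories, hospitals and offices. Whoever runs such a process usually has two concerns: what an instance consumes, and how long it takes. The two conflict whenever a faster way of doing a task is more expensive or less reliable.

Chini, Sala, Simonetti and Zare [3] introduced BPMN+CPI to address the first concern. Some gateways are *choices*, resolved by a controller, and others are resolved at random by *nature*. Every task has a duration and a vector of non-negative *impacts*. They ask for a strategy that keeps the expected impacts below given bounds. Durations determine what the controller knows when it decides, but they do not enter the objective.

In this paper we add the second concern. Time behaves differently from an impact, because a fork lasts as long as its slowest branch. A delay in one branch may be harmless or decisive, depending on what is happening in the others. A good controller therefore watches all branches together, and their joint state space is exponential. We ask how much this coordination is worth, and how much of its value an efficient algorithm can recover.

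We consider acyclic block-structured processes, in which gateways take no time and cannot be postponed. Let $n$ be the input size and $d$ the nesting depth of forks. A fork may have any number of branches.

1. *Deadlines (Theorem 2).* At depth one, it is PSPACE-hard to distinguish a deadline that can be met with probability $1-2^{-n^{1-\varepsilon}}$ from one that cannot be met with probability above $2^{-n^{1-\varepsilon}}$. Consequently, under a hard deadline even a single expected impact is inapproximable.

2. *Expected time, lower bound (Theorem 3).* At depth $d\ge2$, approximating the optimal expected completion time within $(4/3-\varepsilon)^{d-1}$ is PSPACE-hard. At unbounded depth, so is a factor $n^c$ for some $c>0$.

3. *Expected time, upper bound (Theorem 4).* In time $n^{O(d)}$ one can compute a deterministic strategy that is within a factor $2^{O(d)}$ of optimal. Each decision reads only a clock carried by its own token and at most $d$ thresholds fixed at the enclosing forks. A mixture of such strategies also meets impact bounds up to $1+\varepsilon$, with time factor $O(d/\varepsilon)^{2d}$.

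Thus, unless P = PSPACE, the best polynomial-time approximation factor at a fixed depth $d\ge2$ is $2^{\Theta(d)}$. It depends neither on the number of branches nor on the length of the process. Unconditionally, forbidding communication between parallel branches costs a factor $2^{\Theta(d)}$ in the worst case (Corollary 2).

Section 2 reviews earlier work. Section 3 gives an example and defines the problems. Section 4 proves the lower bounds. Section 5 presents and analyses the algorithm, and Section 6 lists what remains open.

## 2 Related work

| Work | Model | Control | Objective | Result |
|---|---|---|---|---|
| [3] | BPMN+CPI | reactive, deterministic | expected impacts | NP-hard, in PSPACE |
| [7] | sound free-choice nets | none | expected cost | polynomial |
| [14] | sound free-choice nets | none | expected time | #P-hard |
| [11] | stochastic process trees | plan fixed in advance | makespan, with a chance constraint | constraint programs |
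| This paper | acyclic block-structured BPMN+CPI | reactive | expected time | factor $2^{\Theta(d)}$ |

*Table 1. Costs and time in probabilistic process models.*

For uncontrolled workflow nets, Esparza, Hoffmann and Saha [7] compute expected costs in polynomial time. Meyer, Esparza and Offtermatt [14] show that the expected time is #P-hard, building on Hagstrom's result for PERT networks [9]. That hardness needs unstructured graphs or large numbers: without choices, the time distribution of a block-structured process with unit durations is obtained by convolutions and products. Our lower bounds are caused by the controller. Kunkler and Rinderle-Ma [11] optimize makespan in stochastic process trees with shared resources, using plans fixed before execution.

Earlier PSPACE-hardness results for stochastic control use stronger couplings or large numbers. Papadimitriou [16] uses scheduling with alternative precedence constraints. In restless bandits [17], the components compete for activation. Budget problems for acyclic Markov decision processes [8] use binary costs. See [15] for a recent discussion of hardness in stochastic scheduling. In our instances the branches share no resources, have independent coins, and meet only at a join. We reduce from the games of Condon, Feigenbaum, Lund and Shor [4], and amplify the gap by self-substitution, as was done for longest paths [10].

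On the algorithmic side, Eberle et al. [6] compare non-adaptive and adaptive policies for stochastic load balancing on $m$ resources, obtaining a factor $O(\log m/\log\log m)$. Their objective is a single maximum of sums, whereas ours nests sums and maxima. Our algorithm uses the classical inequality $\max_i x_i\le u+\sum_i(x_i-u)^+$ of Lai and Robbins [12], which Meilijson and Nádas [13] extended to critical paths. Our contribution is to show that nesting it inside a dynamic program is competitive with every reactive controller. The analysis is in the spirit of decoupling [5]. It uses Strassen's coupling theorem [18], and Blackwell's approachability argument [1] for several impacts.

## 3 BPMN+CPI with Completion Time

### 3.1 Motivating Example

A workshop prepares a frame and a panel in parallel. An initial inspection shows, with equal probabilities, that the frame will take 10 hours or 1 hour. The panel is cut in 1 hour and then coated. The workshop chooses between a reliable coating, which takes 9 hours, and a quick one, which takes 1 hour with probability $3/4$ and 19 hours otherwise.

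Always using the reliable coating gives expected completion time $10$. Always using the quick one gives $9.5$. A reactive controller uses the reliable coating exactly when the frame is slow, and achieves $\frac12\cdot10+\frac12\cdot6.5=8.25$. It gains only because the inspection result arrives before the coating is chosen.

### 3.2 Problem Formulation

We write block-structured diagrams as terms.

**Definition 1.** *Processes* are generated by
$$P::=[\delta,I]\ \mid\ P;P\ \mid\ P\oplus P\ \mid\ P\oplus_pP\ \mid\ P\parallel\dots\parallel P .$$
These are a task of duration $\delta\in\mathbb N^+$ and impact $I\in\mathbb Q_{\ge0}^k$, a sequence, a choice, a nature node that goes left with rational probability $p$, and a fork. The *depth* is the largest number of forks on a path of the syntax tree. A process is *simple* if all durations are $1$ and all probabilities are $1/2$.

Numbers are in binary, and $n$ is the input length. We write $[\delta]$ for a task without impact and $P^r$ for $r$ copies of $P$ in sequence. In simple processes, $[\delta]$ abbreviates $[1]^\delta$.

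A fork starts all its branches together and ends when the last one ends. Choice and nature nodes are resolved as soon as they are reached, from left to right in case of ties. Unlike the firing steps of the nets in [3], they take no time. Nature nodes are independent. A run has a completion time $T$ and a total impact $I$.

**Definition 2.** A *deterministic strategy* resolves each choice as a function of the outcomes of all nodes resolved so far. A *strategy* is a probability distribution over deterministic ones. It is *local* if no decision depends on nodes in another branch of a fork that contains the choice.

> **Problem 1.** Given a process and bounds $\mathbb{EI}\in\mathbb Q_{>0}^k$ and $\mathbb{ET}\in\mathbb Q_{>0}$, find a strategy with $\mathbb E\,I\le\mathbb{EI}$ and $\mathbb E\,T\le\mathbb{ET}$, if there is one.

> **Problem 2.** Given a process, a deadline $D$ and a rational $p$, decide whether some strategy has $\Pr(T\le D)\ge p$.

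Let $\mathrm{opt}(P)$ be the least value of $\mathbb E\,T$ over all strategies.

**Lemma 1.** *Let $Q$ be a subterm of $P$. Fix a deterministic strategy and the outcomes of all nature nodes outside $Q$. These determine whether $Q$ is entered. If it is, it runs as it would alone under some deterministic strategy.*

*Proof.* Each node is visited at most once, so all outcomes can be sampled in advance. Nothing inside $Q$ is resolved before $Q$ is entered. Afterwards, the global history at a choice of $Q$ is a function of the fixed data and the history of $Q$. ∎

### 3.3 Dealing with Loops

In [3], loops are unravelled a bounded number of times. This does not change the depth. Our results apply to the unravelled process, with an approximation factor independent of the number of iterations. The running time depends on the unravelled size. We do not treat unbounded loops.

## 4 Computational Complexity

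In a *stochastic constraint game*, variables $x_1,\dots,x_\nu\in\{\pm1\}$ are set in order. Each is set either by a fair coin or by a player who sees the earlier ones. There are $\{0,1\}$-valued predicates $g_1,\dots,g_m$, where $g_j$ reads a set $S_j$ of $q$ variables. The *value* is the largest expectation of $\frac1m\sum_jg_j(x)$.

**Theorem 1 (Condon, Feigenbaum, Lund and Shor [4]).** *For some constant $q$, it is PSPACE-hard to distinguish games of value at least $2/3$ from games of value at most $1/3$.*

This is their theorem that PSPACE has debate systems against a random player, checkable with $O(\log n)$ random bits and $O(1)$ queries. There is one predicate for each random string of the verifier. We call the two cases *positive* and *negative*.

### 4.1 A Single Fork

The distribution function of a maximum of independent variables is a product. We use its values at different times to evaluate different predicates.

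**Lemma 2.** *From a game one can compute in polynomial time a simple process $Y$ of depth one and a positive integer $\mu$, such that $\mathrm{opt}(Y)\le\mu-2$ in the positive case and $\mathrm{opt}(Y)\ge\mu+2$ in the negative case.*

*Proof.* Number the pairs $(j,s)$ with $s\in\{\pm1\}^{S_j}$ by $r=1,\dots,R$, where $R=2^qm$. For $r=(j,s)$, let $s_{r,i}=s_i$ if $i\in S_j$ and $s_{r,i}=0$ otherwise. Put $\theta=1/(6\nu R)$. Extend $g_j$ to the multilinear polynomial
$$g_j(y)=\sum_{z\in\{\pm1\}^{S_j}}g_j(z)\prod_{i\in S_j}\frac{1+z_iy_i}2 .$$
This formula gives $|g_j(s/\theta)|\le\theta^{-q}$. Hence $c_r=2^{-q}\big(\theta^{-q}+g_j(s/\theta)\big)$ lies in $[0,\theta^{-q}]$. Every multilinear $f$ in the variables $S_j$ satisfies
$$2^{-q}\sum_sf(s/\theta)\prod_{i\in S_j}(1+\theta s_ix_i)=f(x),$$
as one checks on monomials. Therefore
$$\sum_rc_r\prod_{i=1}^\nu(1+\theta s_{r,i}x_i)=m\theta^{-q}+\sum_jg_j(x).\tag{1}$$

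Let $b_r=1-3\theta(R+1-r)$, so that $b_r^\nu\ge1/2$. For $y=\pm1$ set
$$F_{i,y}(r)=b_r(1+\theta s_{r,i}y)\quad(r\le R),\qquad F_{i,y}(R+1)=1 .$$
Since $|F_{i,y}(r)-b_r|\le\theta$, these values are positive and increase with $r$. Put
$$\Lambda=6(R+3),\qquad L_r=\lfloor\Lambda c_r/b_r^\nu\rfloor+1,\qquad t_1=1,\qquad t_{r+1}=t_r+L_r .$$
Choose $e$ with $\nu t_{R+1}\le2^e<2\nu t_{R+1}$. Let $\hat F_{i,y}$ be $F_{i,y}$ rounded down to multiples of $2^{-e}$. Let $D_{i,y}$ be a complete tree of fair nature nodes of height $e$, whose leaves are tasks $[t_r]$, such that its duration is at most $t_r$ with probability $\hat F_{i,y}(r)$.

The process $Y$ is a fork with $\nu$ branches. With $\omega=\Lambda m$, branch $i$ is
$$[i\omega]\,;\Big(\big([(\nu+1-i)\omega];D_{i,+1}\big)\ \circ_i\ \big([(\nu+1-i)\omega];D_{i,-1}\big)\Big).$$
Here $\circ_i$ is $\oplus$ if the player sets $x_i$, and $\oplus_{1/2}$ otherwise. All durations and $2^e$ are polynomially bounded, so $Y$ has polynomial size as a simple process.

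The nodes $\circ_i$ are resolved in order, before any other node. So strategies of $Y$ are exactly strategies of the game. Given their outcomes $x$, the branches are independent, and
$$\mathbb E[T\mid x]=(\nu+1)\omega+t_{R+1}-\sum_rL_r\prod_i\hat F_{i,x_i}(r).$$
Replacing $\hat F$ by $F$ changes this by at most $1$. Replacing $L_r$ by $\Lambda c_r/b_r^\nu$ then changes it by at most $R$. By (1),
$$\Big|\,\mathbb E[T\mid x]-K+\Lambda\sum_jg_j(x)\Big|\le R+1,$$
where $K=(\nu+1)\omega+t_{R+1}-\Lambda m\theta^{-q}$. Take $\mu=K-\Lambda m/2$. This integer is positive because $T>2\omega$. Both claims follow from $\Lambda m/6\ge R+3$. ∎

**Theorem 2.** *Problem 2, and deciding $\mathrm{opt}(P)\le\mathbb{ET}$, are PSPACE-complete, and hard already for simple processes of depth one. Moreover, fix $\varepsilon\in(0,1)$ and let $\eta=2^{-n^{1-\varepsilon}}$. For such processes it is PSPACE-hard to distinguish the following cases:*

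- *some strategy has $\Pr(T\le D)\ge1-\eta$;*
- *every strategy has $\Pr(T\le D+1)\le\eta$.*

*Proof.* Both optima are computed by depth-first backward induction over histories. Histories have length at most $n$ and the numbers have polynomial length, so polynomial space suffices. Lemma 2 gives hardness for $\mathrm{opt}$.

For the gap, take $Z=Y^r$ and $D=r\mu$. Let $h$ be the sum of the durations in $Y$. In the positive case, play optimally in each copy. In the negative case, each copy has expected duration at least $\mu+2$ given the past, under any strategy. The Azuma–Hoeffding inequality bounds both error probabilities by $e^{-r/h^2}$. Since $n$ is $r$ times a polynomial in the size of the game, a large enough polynomial $r$ makes this at most $\eta$. ∎

**Corollary 1.** *For simple processes of depth one with a single impact, consider the least expected impact of a strategy that surely meets a given deadline. For every fixed $\varepsilon\in(0,1)$, approximating it within $2^{n^{1-\varepsilon}}$ is PSPACE-hard.*

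*Proof.* Let $H$ be the sum of the durations in $Z$. Follow $Z$ by a choice between $[H+1]$ and a task of duration $1$ and impact $1$. Set the deadline to $D+H+1$. The second option always meets it, and the first meets it exactly when $Z$ ends by time $D$. The least expected impact is thus the least probability that $Z$ ends after $D$. Apply Theorem 2 with $\varepsilon/2$. ∎

### 4.2 Nested Forks

We now place $Z$ before the inspection in the example of Section 3.1. Its duration is negligible, but it decides whether the inspection result arrives in time.

**Theorem 3.** *For all fixed $d\ge2$ and $\varepsilon\in(0,1/3)$, approximating $\mathrm{opt}$ within $(4/3-\varepsilon)^{d-1}$ is PSPACE-hard on simple processes of depth $d$. For some $c>0$, approximating it within $n^c$ is PSPACE-hard on simple processes of unbounded depth.*

*Proof.* Fix a power of two $\rho\le1/32$, and put
$$b=1/(2\rho),\qquad A=3(b+2),\qquad K=(A/\rho)^2 .$$
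Take $Z$ and $D$ from Theorem 2, with error at most $\rho$. Let $z$ be $D+2$ plus the sum of the durations in $Z$. Define $P_0=[z/\rho]$ and, writing $U=P_\ell^K$,
$$P_{\ell+1}=\Big(Z;\big(U\oplus_{1/2}[1]\big)\Big)\ \Big\|\ \Big([D+1];\big(U\oplus(U^b\oplus_\rho[1])\big)\Big).$$
A chain of fair nodes implements $\oplus_\rho$. For $\ell\ge1$, the process $P_\ell$ has depth $\ell+1$. Call the left option of the displayed choice *safe* and the right one *risky*.

*Positive case.* Let $\mu_\ell=(z/\rho)\big((3/4+2\rho)K\big)^\ell$. We construct strategies for $P_\ell$ with $\mathbb E\,T\le\mu_\ell$ and $\|T\|_2\le A\mu_\ell$. This is immediate for $\ell=0$.

In $P_{\ell+1}$, play each copy of $P_\ell$ separately by induction, and play $Z$ to meet its deadline. Put $u=K\mu_\ell$, so that $z\le\rho u$. The durations of the copies of $U$ are independent and identically distributed. Their mean is at most $u$, and their standard deviation is at most $\sqrt KA\mu_\ell=\rho u$. So the maximum of two copies has mean at most $(1+\rho)u$.

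Choose safe exactly when $Z$ has ended by time $D$ and the left branch has entered $U$. The copies of $U$ in the risky option contribute at most $\rho bu=u/2$ in expectation. If $Z$ is on time, the expected completion time is therefore at most $z+\frac12(1+\rho)u+\frac14u$. Otherwise it is at most $z+u$. Altogether,
$$\mathbb E\,T\le(3/4+2\rho)u=\mu_{\ell+1}.$$
Also, $T$ is at most $z$ plus the durations of $b+2$ copies of $U$. Hence $\|T\|_2\le2(b+2)u\le A\mu_{\ell+1}$.

*Negative case.* Let $v=K\,\mathrm{opt}(P_\ell)$, and fix a deterministic strategy for $P_{\ell+1}$. By Lemma 1, with probability at least $1-\rho$ the process $Z$ is still running when the displayed choice is made. Condition on such a history. The two displayed nature nodes still have their original independent laws. Given their outcomes too, every copy of $U$ that is entered has expected duration at least $v$, again by Lemma 1.

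The safe option thus yields at least $v$. The risky option yields at least
$$\rho bv+\tfrac12(1-\rho)v=(1-\rho/2)v .$$
Hence $\mathrm{opt}(P_{\ell+1})\ge(1-2\rho)K\,\mathrm{opt}(P_\ell)$.

The two cases differ by the factor $\big((1-2\rho)/(3/4+2\rho)\big)^\ell$. Taking $\ell=d-1$ and $\rho$ small proves the first claim.

For the second, take $\rho=1/32$, which gives the factor $(15/13)^\ell$. The size of $P_\ell$ is at most $C^\ell p$, where $C$ is a constant and $p$ is polynomial in the size of the game. With $\ell=\lceil\log_2p\rceil$, the size $n\le(2C)^\ell$ is polynomial and the factor is $n^{\Omega(1)}$. ∎

## 5 Synthesizing Strategies

Fix a rational $\varepsilon\in(0,1/2]$, and put
$$\beta=\frac1{1-\varepsilon},\qquad\alpha=24\,(4608/\varepsilon^2)^d .$$

**Theorem 4.** *Let $P$ be a process of depth $d\ge1$.*

1. *In time $n^{O(d)}$ one can compute a deterministic local strategy with $\mathbb E\,T\le24\cdot18432^d\cdot\mathrm{opt}(P)$.*
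2. *In time $n^{O(d)}\,\mathrm{poly}(1/\varepsilon)$ one can either report correctly that Problem 1 has no solution, or compute a list of deterministic local strategies whose uniform mixture has $\mathbb E\,I\le\beta^{d+2}\,\mathbb{EI}$ and $\mathbb E\,T\le4\alpha\,\mathbb{ET}$.*

Replacing $\varepsilon$ by $\varepsilon/(2d+4)$ in part 2 gives the factor $1+\varepsilon$ on impacts and $O(d/\varepsilon)^{2d}$ on time. Over repeated instances, cycling through the list attains the same averages without randomization.

Until the proof of Theorem 4 in Section 5.4, each task has a single non-negative cost, and $C$ is the total cost of a run.

### 5.1 A Threshold Recursion

Let the input have $N$ tasks of total duration $H$, and let $\lambda=1+1/N$. Let $G$ consist of $H$ and the integers in $[0,H]$ with at most $\lceil\log_2N\rceil+1$ significant binary digits. Then $|G|$ is polynomial in $n$. For an integer $x\ge0$, let $\lceil x\rceil_G$ be the least element of $G$ that is at least $\min(x,H)$. It is at most $\lambda x$.

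A *penalty* is a non-decreasing function $\psi:G\to\mathbb R_{\ge0}$. We extend it to $[0,\infty)$ by rounding the argument down to $G$. For $u\in G$, let $\psi_u=(\psi-\psi(u))^+$, which is again a penalty.

**Algorithm 1.** For a subterm $P$ and a penalty $\psi$, compute the penalty $B_P\psi$ by
$$\begin{aligned}
B_{\rm task}\,\psi(t)&=\text{cost}+\psi(\lceil t+\delta\rceil_G),\\
B_{P;Q}\,\psi&=B_P(B_Q\psi),\\
B_{P\oplus Q}\,\psi&=\min(B_P\psi,\,B_Q\psi),\\
B_{P\oplus_pQ}\,\psi&=p\,B_P\psi+(1-p)\,B_Q\psi,\\
B_{P_1\parallel\dots\parallel P_m}\psi(t)&=\min_{u\in G}\Big(\psi(u)+\sum_iB_{P_i}\psi_u(t)\Big).
\end{aligned}$$

In the last rule, the fork pays in advance for finishing at time $u$. Each branch then pays for its own overrun as if it were the only late one.

The recursion defines a strategy. Each token carries a clock in $G$, initially $0$. A task changes it from $t$ to $\lceil t+\delta\rceil_G$, and a join takes the maximum. Choices and fork thresholds follow the minimizers above. The final clock $\tilde T$ satisfies $\tilde T\ge T$.

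**Lemma 3.** *This strategy is deterministic and local, and $\mathbb E[C+\psi(\tilde T)]\le B_P\psi(0)$. The strategy, its expected impacts and $\mathbb E\,\tilde T$ are computable in time $n^{O(d)}$.*

*Proof.* The inequality holds for every initial clock, by induction on $P$. For a fork, use $\psi(\max_it_i)\le\psi(u)+\sum_i\psi_u(t_i)$.

The penalty used at a node is determined by the thresholds of its at most $d$ enclosing forks. So each node needs a table of at most $|G|^{d+1}$ entries, indexed by these thresholds and the clock. None of these indices depends on a concurrent branch. Given the clock and thresholds at a fork, its branches are independent. The same recursion therefore computes the law of the final clock and the expected impacts. Each nature node contributes its denominator once, so all numbers have polynomial length. ∎

It remains to bound $B_P$ in terms of an arbitrary strategy. Let $|P|$ be the number of tasks in a subterm $P$.

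**Definition 3.** A *certificate* for $P$ consists of a number $\gamma\ge0$ and the law of a random variable $\tau\ge0$ such that, for all penalties $\psi$ and all $t\in G$,
$$B_P\psi(t)\le\gamma+\mathbb E\,\psi\big(\lambda^{|P|}(t+\tau)\big).$$

Mixtures of certificates are certificates, and increasing $\tau$ preserves the property.

The outermost forks of $P$ are its *blocks*. A *walk* is a random traversal of $P$ that treats blocks as atomic. Conditionally on its past, it behaves as follows.

- At a nature node, it uses the prescribed probabilities.
- At a choice, it may go either way.
- At a task, it is charged the task's cost and duration.
- At a block, it selects a certificate for that block. It is charged the cost $\gamma$ and a duration drawn from the law of $\tau$.

**Lemma 4.** *The expected total cost of a walk and the law of its total duration form a certificate for $P$.*

*Proof.* Use induction on $P$. Tasks follow from $\lceil x\rceil_G\le\lambda x$. Blocks, choices and nature nodes follow by averaging.

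For $P;Q$, let $\tau_1$ and $\tau_2$ be the durations of the two parts. Apply the hypothesis for $P$ to the penalty $B_Q\psi$. Given the first part, the rest is a walk in $Q$, so the hypothesis for $Q$ applies conditionally. Conclude with
$$\lambda^{|Q|}\big(\lambda^{|P|}(t+\tau_1)+\tau_2\big)\le\lambda^{|P|+|Q|}(t+\tau_1+\tau_2).\qquad∎$$

### 5.2 Separating the Branches of a Fork

A controller would like the long runs of different branches to coincide. The next lemma shows that this saves little on rare events.

**Lemma 5.** *Fix a strategy for $P_1\parallel\dots\parallel P_m$, with completion time $M$ and cost $C$. Let $s_0$ be the least integer with $\Pr(M>s_0)\le\varepsilon^2$. There are strategies for the separate processes $P_i$, with times $T_i$ and costs $C_i$, such that*
$$\sum_i\mathbb E\,C_i\le\beta\,\mathbb E\,C,\qquad\sum_i\Pr(T_i>s)\le\beta\Pr(M>s)\quad\text{for all }s\ge s_0 .$$

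*Proof.* Only finitely many integers $s$ matter, and the attainable vectors of left-hand sides form a polytope. By separation, it suffices to satisfy each non-negative combination of the inequalities.

Such a combination is given by a number $w\ge0$ and a non-decreasing function $\varphi$ that vanishes on $[0,s_0]$. For a run of $P_i$, let $f_i$ be $w$ times its cost plus $\varphi$ of its duration. Let $g_i$ be the least expectation of $f_i$ when $P_i$ runs alone, and let $g=\sum_ig_i$. We must show that
$$\mathbb E[wC+\varphi(M)]\ge(1-\varepsilon)g.\tag{2}$$

Run the fork under the given strategy. Let $Z_i$ be the least conditional expectation of $f_i$ attainable from the current history of $P_i$. It starts at $g_i$ and ends at $f_i$. It does not decrease at a choice, and its conditional mean is unchanged at a nature node.

Start a variable $N_i$ at $g_i$. At each nature node of $P_i$, multiply it by the ratio of the new $Z_i$ to the old, or by $1$ if the old value is zero. Then $0\le N_i\le Z_i$ throughout, and $N_i$ is a martingale. Each step changes at most one of these variables, so $N_iN_j$ is a martingale for $i\ne j$.

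At the end, put $Q=\big(\sum_{i\ne j}N_iN_j\big)^{1/2}$. Then $\mathbb E\,Q^2\le g^2$. Moreover,
$$\sum_iN_i-\max_iN_i\le Q .$$
To see this, square the left side and bound each term $N_i^2$ by $N_i\max_jN_j$.

If $M\le s_0$, then $wC+\varphi(M)=\sum_if_i\ge\sum_iN_i$. Otherwise, $wC+\varphi(M)\ge\max_if_i\ge\sum_iN_i-Q$. By Cauchy–Schwarz,
$$\mathbb E[wC+\varphi(M)]\ge g-\mathbb E\big[Q\,\mathbf 1_{M>s_0}\big]\ge g-\varepsilon g,$$
which is (2). ∎

### 5.3 From Strategies to Certificates

Lemma 5 cannot simply be applied block by block. Later decisions react to earlier durations, so a constant loss per block could compound along a sequence. We instead simulate the given strategy with exactly its own law, and let the charged durations exceed the simulated ones by random amounts. If these amounts were independent across branches, their maximum would grow with the number of branches. We therefore make all branches share them, using one random multiplier for each time scale.

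For non-negative random variables, write $X\preceq Y$ if $\mathbb E(X-s)^+\le\mathbb E(Y-s)^+$ for all $s\ge0$. This is the increasing convex order. Strassen's theorem [18] (see also [19, Theorem 4.A.5]) states that integrable variables with $X\preceq Y$ have a coupling in which $\mathbb E[Y\mid X]\ge X$.

Let $\xi=(\xi_0,\xi_1,\dots)$ be independent exponential variables of mean one.

**Definition 4.** Consider a strategy for $P$ with time $T$ and cost $C$, and let $a,c,\kappa\ge1$. An *$(a,c,\kappa)$-envelope* consists of a bounded random integer $J\ge0$, jointly distributed with $\xi$, and a function $\gamma(\xi)$, such that:

- **(E1)** for almost every $\xi$, the number $\gamma(\xi)$ and the conditional law of $\tau=a\sum_{j=0}^J2^j(1+\xi_j)$ form a certificate for $P$;
- **(E2)** for every $j$, $\Pr(J\ge j\mid\xi)$ depends only on $\xi_0,\dots,\xi_{j-1}$;
- **(E3)** $2^J\preceq cT$ and $\mathbb E\,\gamma(\xi)\le\kappa\,\mathbb E\,C$.

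**Lemma 6.** *If every strategy for every $P_i$ has an $(a,c,\kappa)$-envelope, then every strategy for $P=P_1\parallel\dots\parallel P_m$ has an $(a,c/\varepsilon^2,\beta\kappa)$-envelope.*

*Proof.* Take the strategies of Lemma 5 and their envelopes $(J_i,\gamma_i)$, all with the same $\xi$. Put $\gamma=\sum_i\gamma_i$ and $g(j)=\sum_i\Pr(J_i\ge j\mid\xi)$. Define $J$ by
$$\Pr(J\ge j\mid\xi)=\min(1,g(j)).$$
Condition (E2) and the cost bound follow at once.

For (E1), fix $\xi$, $\psi$ and $t$, and put
$$y_j=\psi\Big(\lambda^{|P|}\Big(t+a\sum_{l\le j}2^l(1+\xi_l)\Big)\Big).$$
Let $j_0$ be the largest index with $g(j_0)\ge1$, and choose $u\in G$ with $\psi(u)=y_{j_0}$. Applying the certificates of the branches to $\psi_u$ gives
$$\begin{aligned}
B_P\psi(t)&\le\gamma+y_{j_0}+\sum_i\mathbb E\big[(y_{J_i}-y_{j_0})^+\mid\xi\big]\\
&=\gamma+y_{j_0}+\sum_{j>j_0}(y_j-y_{j-1})\,g(j)=\gamma+\mathbb E[y_J\mid\xi].
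\end{aligned}$$

For (E3), fix $s\ge0$ and let $z=\max(s,cs_0)$. Since $\Pr(J\ge j)\le\sum_i\Pr(J_i\ge j)$ and $2^{J_i}\preceq cT_i$,
$$\mathbb E(2^J-s)^+\le(z-s)+\sum_i\mathbb E(cT_i-z)^+ .$$
For $s\le x<z$ we have $1\le\varepsilon^{-2}\Pr(cM>x)$. For $x\ge z$, Lemma 5 gives $\sum_i\Pr(cT_i>x)\le\beta\Pr(cM>x)$, and $\beta\le\varepsilon^{-2}$. Integrating over $x$ yields
$$\mathbb E(2^J-s)^+\le\varepsilon^{-2}\,\mathbb E(cM-s)^+\le\mathbb E(cM/\varepsilon^2-s)^+ .\qquad∎$$

To simulate a block, we exchange the amount $2^J$ for a lottery ticket whose prize is paid in simulated time.

**Lemma 7.** *Let $V$ be $c$ times the duration of a random run of a block, where $c\ge1$, and suppose $2^J\preceq V$. After drawing $J$, one can draw successively:*

1. *an integer $i\ge0$ such that $q:=2^{J-2-i}\le1$;*
2. *an event* win, *with conditional probability $1-e^{-q}$;*
3. *a run with the original law, such that $V\ge2^i$ in case of a win.*

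We call $(i,q)$ the *ticket*. Note that $2^J=4q2^i$.

*Proof.* Couple $J$ and the run so that $\mathbb E[V\mid J]\ge2^J$. Given $J$, let $p_i$ be the probability that $2^i\le V<2^{i+1}$. Then $\sum_ip_i2^i\ge2^{J-1}$, so $\sum_{i\ge J-2}p_i2^i\ge2^{J-2}$.

Choose $i\ge J-2$ with probability proportional to $p_i2^i$. The probability of choosing $i$ and winning is at most $p_i2^i\,2^{2-J}q=p_i$. On a win, draw the run conditionally on $J$ and on $2^i\le V<2^{i+1}$. On a loss, draw it from the probability mass that remains. ∎

**Lemma 8.** *If every strategy for every block of $P$ has an $(a,c,\kappa)$-envelope, then every strategy $\sigma$ for $P$ has a $(256a,18c,\kappa)$-envelope.*

*Proof.* For each scale $j\ge0$, prepare two *tapes* $(x_{j,r})_{r\ge1}$ and $(y_{j,r})_{r\ge1}$ of independent mean-one exponential variables. All other random draws below use fresh randomness.

**The simulation.** Draw a deterministic strategy from $\sigma$ and build a run of $P$. Maintain its elapsed time $T$ and two numbers $U$ and $W$, initially zero. The current *level* is
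$$L=\lfloor\log_2\max(1,cT,U,W)\rfloor .$$
It never decreases. Outside blocks, follow the strategy and nature, and charge each task its cost and duration. On reaching a block, take an envelope for the strategy that the current history induces on it, and do the following.

1. Let $\xi_j$ be the first unused entry of tape $x_j$. Draw $J$ from its conditional law given $\xi$. Charge the cost $\gamma(\xi)$ and the duration $a\sum_{j\le J}2^j(1+\xi_j)$. Mark $\xi_0,\dots,\xi_J$ as used, and set $W\leftarrow\max(W,2^J)$.
2. Draw a ticket $(i,q)$ as in Lemma 7.
3. If $i\le L$, read the current entry of tape $y_i$. If it is at most $q$, the ticket wins and the entry is discarded. Otherwise the ticket loses and the entry is decreased by $q$. If $i>L$, decide the win by a fresh draw instead, and add $2^J$ to $U$.
4. Extend the history by a run of the block, drawn as in Lemma 7.

Given the discrete outcomes so far, the unused $x$-entries and the remaining $y$-entries are independent exponentials. Step 1 preserves this because, by (E2), $\Pr(J=j\mid\xi)$ depends only on the entries marked as used. Step 3 preserves it because the exponential law is memoryless.

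So in every block $J$ has the right conditional law, and the ticket wins with probability $1-e^{-q}$. By Lemma 7, the simulated run has exactly the law of a run under $\sigma$. The expected charged cost is therefore at most $\kappa\,\mathbb E\,C$.

From now on, $T$, $U$, $W$ and $L$ denote final values. The integer of the new envelope will be $L$.

**Condition (E1).** Define
$$A_j=\sup_{r\ge0}(x_{j,1}+\dots+x_{j,r}-2r),$$
and define $A'_j$ likewise from the original tape $y_j$. Since $\mathbb E\,e^{(x_{j,1}-2)/2}=2/e<1$, the maximal inequality for non-negative supermartingales shows that each exceeds $s$ with probability at most $e^{-s/2}$.

Let $S$ be the sum of $2^J$ over the visited blocks. Let $w_i$ be the number of wins on tape $y_i$. The losing tickets on this tape have total $q$ at most $y_{i,1}+\dots+y_{i,w_i+1}$. Each winning ticket has $q\le1$. Hence all tickets on this tape have total $q$ at most $3w_i+2+A'_i$.

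We also have $\sum_i2^iw_i\le cT<2^{L+1}$ and $U<2^{L+1}$. Using $2^J=4q2^i$, we obtain
$$S\le U+4\sum_{i\le L}2^i(3w_i+2+A'_i)\le\sum_{j\le L}2^j(34+4A'_j).$$

Let $n_j$ count the visited blocks with $J\ge j$. Then $n_j=0$ for $j>L$, and $\sum_j2^jn_j\le2S$. The tasks outside blocks are charged at most $T<2^{L+1}$. So the total charged duration is at most
$$2^{L+1}+a\sum_{j\le L}2^j(3n_j+A_j)\le a\sum_{j\le L}2^j(206+A_j+24A'_j).\tag{3}$$

For $s\ge0$,
$$\Pr\big(A_j+24A'_j>50(1+s)\big)\le2e^{-1-s}\le e^{-s}.$$
Independently for each $j$, we can therefore couple the tapes of scale $j$ with a mean-one exponential $\xi_j^*$ such that $A_j+24A'_j\le50(1+\xi^*_j)$. Then (3) is at most
$$256a\sum_{j\le L}2^j(1+\xi^*_j).$$

Given the tapes and $\xi^*$, the simulation is a walk, by (E1) for the blocks. Apply Lemma 4, increase the duration to this bound, and average over the tapes given $\xi^*$. This proves (E1) for $L$ and $\xi^*$, with $\gamma(\xi^*)$ the conditional expectation of the charged cost.

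**Condition (E2).** Consider any complete sequence of discrete outcomes with $L<j$. All its blocks have $J<j$, and it reads only tapes $y_i$ with $i<j$. By (E2) for the blocks, its probability given the tapes depends only on the scales below $j$. Different scales are independent, so $\Pr(L<j\mid\xi^*)$ depends only on $\xi^*_0,\dots,\xi^*_{j-1}$.

**Condition (E3).** Sums below range over the visited blocks, and $V$ is $c$ times the simulated duration of a block. For $s\ge0$ we have $\sum(V-s)^+\le(cT-s)^+$. Hence
$$\mathbb E(W-s)^+\le\mathbb E\sum(2^J-s)^+\le\mathbb E\sum(V-s)^+\le\mathbb E(cT-s)^+ ,$$
that is, $W\preceq cT$.

When a ticket increases $U$, its index $i$ exceeds the current level. So $2^i$ exceeds both $2^J$ and the old value of $U$, and hence exceeds half the new value. It follows that
$$(U-s)^+\le\sum2^J\,\mathbf 1_{2^i>s/2}.$$
Since $q\le1$, we have $2^J=4q2^i\le8(1-e^{-q})2^i$. A win implies $V\ge2^i$. Therefore
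$$\mathbb E(U-s)^+\le8\,\mathbb E\sum V\mathbf 1_{V>s/2}\le16\,\mathbb E\sum(V-s/4)^+\le\mathbb E(16cT-s)^+ ,$$
that is, $U\preceq16cT$.

Finally, $2^L\le cT+W+U$, and
$$(cT+W+U-18s)^+\le(cT-s)^++(W-s)^++(U-16s)^+ .$$
Taking expectations gives $2^L\preceq18cT$. ∎

### 5.4 From Certificates to Time and Impact Bounds

**Lemma 9.** *Let the input $P$ have depth $d$, and let $\psi(t)=wt$ on $G$, with $w\ge0$. Then every strategy satisfies*
$$B_P\psi(0)\le\beta^d\,\mathbb E\,C+\alpha w\,\mathbb E\,T .$$

*Proof.* In a process without forks, a run is a walk. Take $J=\lfloor\log_2T\rfloor$, independent of $\xi$, and $\gamma=\mathbb E\,C$. By Lemma 4 this is a $(2,1,1)$-envelope.

By induction using Lemmas 6 and 8, every strategy at depth at most $d$ has an $(a,c,\beta^d)$-envelope with $a=2\cdot256^d$ and $c=(18/\varepsilon^2)^d$. By (E2), $\xi_j$ is independent of the event $J\ge j$. Hence
$$\mathbb E\,\tau=2a\sum_j2^j\Pr(J\ge j)\le4a\,\mathbb E\,2^J\le4ac\,\mathbb E\,T .$$
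Average (E1) over $\xi$, and use $\lambda^N<3$ and $12ac=\alpha$. ∎

*Proof of Theorem 4.* Part 1 follows from Lemmas 3 and 9, with zero costs, $w=1$ and $\varepsilon=1/2$.

For part 2, let $m=k+1$. Associate with each strategy produced by Algorithm 1 the vector
$$v=\Big(\frac{\mathbb E\,I_1}{\beta^d\,\mathbb{EI}_1},\dots,\frac{\mathbb E\,I_k}{\beta^d\,\mathbb{EI}_k},\frac{\mathbb E\,\tilde T}{\alpha\,\mathbb{ET}}\Big).$$
Given a probability vector $p\in\mathbb R^m$, run the algorithm with task costs $\sum_{j\le k}p_jI_j/(\beta^d\,\mathbb{EI}_j)$ and $w=p_m/(\alpha\,\mathbb{ET})$. If $B_P\psi(0)>1$, then Problem 1 has no solution, by Lemma 9, and we stop. Otherwise Lemma 3 gives a local strategy with $p\cdot v\le1$.

We combine these strategies by Blackwell's argument [1], in the form used in [2]. Start with $S=0\in\mathbb R^m$. In each round, let $p'$ be the probability vector proportional to the coordinatewise positive part $S^+$, or any probability vector if $S^+=0$. Run the algorithm with
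$$p=(1-\varepsilon)p'+(\varepsilon/m)\mathbf 1 ,$$
and add $v-\beta\mathbf 1$ to $S$.

From $p\cdot v\le1$ we get $p'\cdot v\le\beta$ and $0\le v_j\le m/\varepsilon$. Thus $S^+\cdot(v-\beta\mathbf 1)\le0$, and $\|S^+\|^2$ grows by at most $m^3/\varepsilon^2$ per round. After $\lceil m^3/\varepsilon^4\rceil$ rounds, every coordinate of the average of the vectors $v$ is at most $\beta+\varepsilon\le\beta^2\le4$. Since $T\le\tilde T$, the stated bounds follow. The vectors $v$ have a common denominator of polynomial length, so the weights stay of polynomial length too. ∎

**Corollary 2.** *Over processes of depth $d\ge1$, the supremum of the ratio between the best expected time of a local strategy and $\mathrm{opt}$ lies between $(4/3)^d$ and $24\cdot18432^d$.*

*Proof.* The upper bound is Theorem 4. For the lower bound, use the construction of Theorem 3 with $Z=[1]$ and $D=1$. Then $P_d$ has depth $d$, and the analysis of the positive case bounds $\mathrm{opt}(P_d)$.

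A local strategy makes the displayed choice independently of the left branch, and its restrictions in Lemma 1 are local. So the analysis of the negative case applies to the local optimum. Let $\rho\to0$. ∎

## 6 Conclusion

We added completion time to strategy synthesis for acyclic block-structured BPMN+CPI processes. A single join already makes exact optimization PSPACE-complete. For expected time, the best polynomial-time factor at a fixed depth $d\ge2$ is $2^{\Theta(d)}$, unless P = PSPACE. It is attained by a short recursion whose decisions can be attached to the gateways as tables over a clock and $d$ thresholds.

Three questions remain. First, the bases $4/3$ and $18432$ are far apart, and we have not tried to optimize either. Second, the running time $n^{O(d)}$ might be improved to $f(d)\,n^{O(1)}$. Third, the proof of Theorem 3 relies on the rule, inherited from [3], that a choice cannot be postponed. We do not know whether expected time remains hard to approximate within a constant when the controller may wait.
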